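# Exact moment conditions for ergodic diffusions with unknown time scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an ergodic diffusion observed with unknown stepsize $h$, Eguchi and Masuda estimate the parameters by profiling $h$ out of the Gaussian quasi-likelihood. Their limit theorem requires $nh^2\to0$. We ask whether their estimating equations can be replaced, at no cost, by moment conditions that hold exactly for every $h$. We determine the smallest asymptotic covariance attainable by rate-optimal equations of Hansen–Scheinkman type. It is governed by the differential operators of order at most two that commute with the generator. Generically the only such operators are the trivial ones. The covariance of Eguchi and Masuda is then attained whenever $h\to0$ and $nh\to\infty$, and the same estimator is $\sqrt n$-consistent for small fixed $h$. In dimension one the equations have a closed form.

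## 1. Introduction

Let $X$ be an ergodic solution in $\mathbb R^d$ of
$$dX_t=a(X_t,\alpha)\,dw_t+b(X_t,\theta)\,dt,\qquad \theta=(\alpha,\beta),\tag{1.1}$$
where $w$ is a standard Wiener process and the true parameter is $\theta_0=(\alpha_0,\beta_0)$. We observe $X_{t_0},\dots,X_{t_n}$, where $t_j=jh$ and the stepsize $h=h_n$ is unknown. Multiplying $S=aa^\top$ and $b$ by a common constant has the same effect as changing $h$, so an unknown time scale of the model is covered as well.

Eguchi and Masuda [3] replace $h$ in the Gaussian quasi-likelihood by
$$h(\alpha)=\frac1{nd}\sum_{j=1}^nS^{-1}(X_{t_{j-1}},\alpha)\big[(X_{t_j}-X_{t_{j-1}})^{\otimes2}\big].\tag{1.2}$$
If $nh\to\infty$ and $nh^2\to0$, their estimator is asymptotically normal at the rates $\sqrt n$ and $\sqrt{nh}$, with covariance $\operatorname{diag}(\tilde\Gamma_1^{-1},\tilde\Gamma_2^{-1})$. Here $\tilde\Gamma_2$ is the usual information for $\beta$, and $\tilde\Gamma_1$ is the usual information for $\alpha$ minus a rank-one term. The condition $nh^2\to0$ controls the discretization bias. It is awkward in this problem, because it constrains the very quantity that is unknown.

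When $h$ is known there are two standard remedies. Higher-order approximations weaken the condition to $nh^k\to0$ [8, 16, 17]. Nguyen [13] has shown that such a condition cannot in general be relaxed for density expansions of fixed order, and that the exact maximum likelihood estimator is efficient when $h$ decays polynomially. Exact martingale estimating functions need no such condition [16]. However, they require conditional moments or eigenfunctions [10], which are explicit only in special models.

A third kind of equation is available. Let $A$ be the generator and $A^*$ its adjoint with respect to the invariant law. Hansen and Scheinkman [5] observed that, in the stationary regime,
$$\mathbb E\{\phi(X_0)\,A\psi(X_h)-A^*\phi(X_0)\,\psi(X_h)\}=0\qquad\text{for every }h>0.\tag{1.3}$$
These identities involve neither $h$ nor the transition law. They cannot detect the time scale, so they are in general inefficient when $h$ is known. But the time scale is exactly what [3] gives up. This suggests our question: *is the rank-one loss in $\tilde\Gamma_1$ the only loss incurred by using* (1.3)*?*

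The answer depends on the operators of order at most two that commute with $A$. We call such an operator a *hidden symmetry* if it is not a combination of $A$ and the identity.

- An exact moment condition with the right second-order Taylor polynomial on the diagonal yields an asymptotically normal estimator at the optimal rates, however slowly $h\to0$ (Theorem 2.2).
- A Taylor polynomial can be realized by (1.3) if and only if it is orthogonal to the commuting operators. Polynomials $\psi$ of degree at most three suffice (Theorem 2.4).
- The optimal information is obtained by projecting out those operators. Without hidden symmetries it is $\operatorname{diag}(\tilde\Gamma_1,\tilde\Gamma_2)$ (Theorem 2.5).
- For $d=1$ the optimal equations are given by quadratures (Theorem 3.1).

The closest earlier work is the following. The role of commuting generators in *identification* from (1.3) was recognized in [5]. Explicit equations of this type were studied in [9], and their small-step behaviour in [1, 6]. Efficient choices for the *drift* of scalar or reversible diffusions appear in [2, 6, 15]. The principle that rate and efficiency are decided by derivatives on the diagonal is due to Jacobsen [6] and Sørensen [16]. To our knowledge, the efficient choice for the diffusion parameter is new even for $d=1$, as are Theorems 2.4 and 2.5. Neither theorem assumes reversibility.

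Section 2 states the general results. Section 3 treats the scalar case and examples with hidden symmetries. The proofs are in Section 4, apart from an analytic lemma proved in the Appendix.

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $M[M']=\operatorname{tr}(MM'^\top)$, $z^{\otimes2}=zz^\top$, $T_n=nh$ and $f_{j-1}(\theta)=f(X_{t_{j-1}},\theta)$. A subscript $x$ or $y$ on an operator indicates the variable on which it acts. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Exact estimating functions with unknown time scale

### 2.1. Setup

The parameter set $\Theta\subset\mathbb R^{p_\alpha}\times\mathbb R^{p_\beta}$ is open, and all bounds are locally uniform in $\theta$. A function of $(x,\theta)$ has *weight $k$* if it is smooth and it and all its partial derivatives are $O(\langle x\rangle^k)$. We write $\mathcal E^k$ for the $C^k$ functions of $(x,\theta)$ or $(x,y,\theta)$ whose derivatives of order at most $k$ grow at most exponentially in the space variables. We put $\mathcal E^\infty=\bigcap_k\mathcal E^k$.

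**Assumption 2.1** (Smoothness and stability).

(i) The coefficient $a$ has weight 0 and $b$ has weight 1. Moreover $S\ge cI_d$ and $x^\top b\le C-c|x|^2$. The initial value is independent of $w$, and $\mathbb Ee^{m|X_0|}<\infty$ for all $m$.

(ii) Write the invariant density as $\pi=\pi_\theta=e^{-U}$. Then $\partial_xU$ has weight 1, and $|\partial_xU|\ge c|x|-C$.

This assumption is in force throughout. The generator and its adjoint in $L^2(\pi)$ are
$$A=A_\theta=\tfrac12S[\partial^2]+b\cdot\partial,\qquad A^*=\tfrac12S[\partial^2]+b^*\cdot\partial,\qquad b^*=\operatorname{div}S-S\partial_xU-b.$$
For reversible models, and in particular for $d=1$, we have $\partial_xU=S^{-1}(\operatorname{div}S-2b)$. In that case (ii) follows from (i).

For symmetric matrix fields $H,K$ and vector fields $u,v$, define
$$(H,K)_1=\tfrac12\pi\{\operatorname{tr}(S^{-1}HS^{-1}K)\},\qquad (u,v)_2=\pi(u^\top S^{-1}v).$$
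Since $(S,S)_1=d/2$, the matrices of [3] have a geometric description. The matrix $\tilde\Gamma_1$ is the Gram matrix of the fields
$$\tilde H_i=\partial_{\alpha_i}S-\tfrac2d(\partial_{\alpha_i}S,S)_1\,S,$$
which are the components of $\partial_{\alpha_i}S$ orthogonal to $S$. The matrix $\tilde\Gamma_2$ is the Gram matrix of the fields $\partial_{\beta_i}b$.

### 2.2. Estimation

Let $P_t^\theta$ be the transition kernel. We call $g(x,y,\theta)$ *exact* if
$$\iint g(x,y,\theta)\,P_t^\theta(x,dy)\,\pi_\theta(dx)=0\qquad\text{for all }t>0\text{ and all }\theta.$$
An *HS function* is a finite sum of terms $\phi(x)A\psi(y)-A^*\phi(x)\psi(y)$ with $\phi,\psi\in\mathcal E^8$. By (1.3), every HS function is exact. We say that a scalar function $g$ has *jet* $(u,H)$ if
$$g(x,x+z,\theta)=u^\top S^{-1}z+\tfrac12H[(S^{-1}z)^{\otimes2}]+O(|z|^3),\qquad z\to0,$$
with $u,H,S$ evaluated at $(x,\theta)$.

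A function $g=(g^\alpha,g^\beta)\in\mathcal E^6$ with values in $\mathbb R^{p_\alpha}\times\mathbb R^{p_\beta}$ is *admissible* if it is exact and
$$g(x,x,\theta)=0,\qquad \partial_yg^\alpha(x,x,\theta)=0.$$
These two requirements are the usual conditions for rate optimality [6, 16]. Put $r(x,\theta)=(A_yg)(x,x,\theta)$ and
$$\mathbb G_n(\theta)=\sum_{j=1}^ng(X_{t_{j-1}},X_{t_j},\theta)-h(\alpha)\sum_{j=1}^nr_{j-1}(\theta).\tag{2.1}$$
We shall see that $\pi(r)=0$. Thus both sums are exactly centred in the stationary regime, and $h(\alpha)$ is merely a weight. Its bias is therefore harmless. The second sum removes a fluctuation of order $\sqrt{nh}$ from the first, which would otherwise destroy the rate $\sqrt n$.

Let $(0,H_i)$ and $(u_i,H_i')$ be the jets of $g_i^\alpha$ and $g_i^\beta$. At $\theta_0$ define
$$(J_1)_{ik}=(H_i,\partial_{\alpha_k}S)_1,\quad (V_1)_{ik}=(H_i,H_k)_1,\quad (J_2)_{ik}=(u_i,\partial_{\beta_k}b)_2,\quad (V_2)_{ik}=(u_i,u_k)_2.$$

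**Theorem 2.2.** *Let $g$ be admissible, with $J_1$ and $J_2$ invertible. There exist a closed ball $N$ centred at $\theta_0$ and a constant $\bar h>0$ such that the following hold whenever $h_n\le\bar h$ and $nh_n\to\infty$.*

1. *With probability tending to one, $\mathbb G_n$ has exactly one zero $\hat\theta_n$ in $N$. It satisfies $\hat\alpha_n-\alpha_0=O_p(n^{-1/2})$ and $\hat\beta_n-\beta_0=O_p(T_n^{-1/2})$.*
2. *If $h\to0$, then $h(\hat\alpha_n)/h\to1$ in probability and*
$$\Big(\sqrt n(\hat\alpha_n-\alpha_0),\ \sqrt{nh(\hat\alpha_n)}\,(\hat\beta_n-\beta_0)\Big)\xrightarrow{\mathcal L}N\big(0,\operatorname{diag}(\Sigma_1,\Sigma_2)\big),\qquad \Sigma_i=J_i^{-1}V_iJ_i^{-\top}.$$

**Remark 2.3.** The first assertion covers fixed $h\le\bar h$. If $\mathbb G_n$ has several zeros, the one nearest to any consistent estimator equals $\hat\theta_n$ with probability tending to one.

### 2.3. Commuting operators and the optimal covariance

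Let $\mathcal D_\theta$ be the space of operators $D=v\cdot\partial+\frac12K[\partial^2]$ with smooth coefficients such that $A_\theta D=DA_\theta$. We identify $D$ with the pair $(v,K)$ and set
$$\mathcal K_\theta=\{K:(v,K)\in\mathcal D_\theta\text{ for some }v\},\qquad \mathcal V_\theta=\{v:(v,0)\in\mathcal D_\theta\}.$$
Absence of hidden symmetries means $\mathcal D_\theta=\mathbb RA_\theta$. Then $\mathcal K_\theta=\mathbb RS$ and $\mathcal V_\theta=\{0\}$.

By Lemma 4.2 below, these spaces are finite-dimensional, their elements grow at most exponentially, and $\dim\mathcal D_\theta$ and $\dim\mathcal V_\theta$ are upper semicontinuous. Let $\Theta^\circ$ be the set on which both dimensions are locally constant. It is open and dense, and it contains every $\theta$ without hidden symmetries.

**Theorem 2.4.** *The jet $(u,H)$ of an HS function satisfies, at every $\theta$,*
$$(H,K)_1+(u,v)_2=0\qquad\text{for all }(v,K)\in\mathcal D_\theta.\tag{2.2}$$
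*Conversely, suppose that $(u,H)$ is of class $\mathcal E^\infty$ on $\Theta^\circ$ and satisfies (2.2) there. Then it is the jet of an HS function on $\Theta^\circ$ of the form*
$$g=(A_y-A_x^*)F,$$
*where $F(x,y,\theta)$ is a polynomial in $y$ of degree at most three.*

Let $H_i^\circ$ be the component of $\partial_{\alpha_i}S$ orthogonal to $\mathcal K_\theta$, and let $u_i^\circ$ be the component of $\partial_{\beta_i}b$ orthogonal to $\mathcal V_\theta$. Define
$$(\Gamma_1)_{ik}=(H_i^\circ,H_k^\circ)_1,\qquad (\Gamma_2)_{ik}=(u_i^\circ,u_k^\circ)_2.$$

**Theorem 2.5.**

1. *If the function $g$ in Theorem 2.2 has HS components, then $\Gamma_i>0$ and $\Sigma_i\ge\Gamma_i^{-1}$ for $i=1,2$.*
2. *There is an admissible function on $\Theta^\circ$ with HS components such that $J_i=V_i=\Gamma_i$ at every point of $\Theta^\circ$. Hence the bound is attained whenever $\theta_0\in\Theta^\circ$ and $\Gamma_1,\Gamma_2>0$.*
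3. *We have $\Gamma_1=\tilde\Gamma_1$ if and only if every $\tilde H_i$ is orthogonal to $\mathcal K_\theta$. We have $\Gamma_2=\tilde\Gamma_2$ if and only if every $\partial_{\beta_i}b$ is orthogonal to $\mathcal V_\theta$.*

*In particular, suppose that $\tilde\Gamma_1,\tilde\Gamma_2>0$ and that $A_{\theta_0}$ has no hidden symmetry. Then the covariance $\operatorname{diag}(\tilde\Gamma_1^{-1},\tilde\Gamma_2^{-1})$ is attained under the sole conditions $h\to0$ and $nh\to\infty$.*

**Remark 2.6** (Comparison with the quasi-likelihood). Without hidden symmetries, the optimal jets are $(0,\tilde H_i)$ and $(\partial_{\beta_i}b,-\frac2d(\partial_{\beta_i}b,b)_2S)$. Replace $g$ in (2.1) by its quadratic Taylor polynomial. The multiples of $S$ then cancel by (1.2), and what remains are the score equations of the stepwise estimator of [3]. So the whole discretization bias is removed by a correction of order $|X_{t_j}-X_{t_{j-1}}|^3$ that does not depend on $h$.

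**Remark 2.7** (Efficiency). The covariance $\operatorname{diag}(\tilde\Gamma_1^{-1},\tilde\Gamma_2^{-1})$ is the Hájek–Le Cam bound, as anticipated in [3]. To see this, assume also that $\partial_xb$ is bounded and $X_0$ is nonrandom. Changing $h$ to $\tau h$ changes the coefficients to $(\tau S,\tau b)$. Suppose $|\tau-1|+|\alpha-\alpha_0|=O(n^{-1/2})$. By Girsanov's theorem, replacing the drift $\tau b(\cdot,\alpha,\beta)$ by $b(\cdot,\alpha_0,\beta)$ costs relative entropy $O(T_n/n)\to0$.

The resulting model has separate drift and diffusion parameters. By Gobet [4] it is locally asymptotically normal as $h\to0$ and $nh\to\infty$. Its information blocks are the Gram matrices of $(S,\partial_\alpha S)$ and of $\partial_\beta b$. Eliminating $\tau$ gives $\tilde\Gamma_1$ and $\tilde\Gamma_2$.

**Remark 2.8** (Hidden symmetries are exceptional). The leading coefficient of a commuting operator is a Killing tensor of the metric $S^{-1}$; this is the top-degree part of (4.7) below. Let $d\ge2$ and fix any ball. By Kruglikov and Matveev [11, Theorem 1], the metrics on this ball with no nonzero Killing field, and with no Killing 2-tensor other than the constant multiples of the metric, contain an open dense set in each $C^k$ topology, $k\ge2$. For such $S$, and for any drift, every $D\in\mathcal D_\theta$ is a multiple of $A$ on the ball. By Lemma 4.2 it is then a multiple of $A$ everywhere.

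**Remark 2.9** (Scope). For $d\ge2$ the optimal $F$ solves a linear system of partial differential equations in $x$. This system involves $\pi$, but neither time nor the data. We do not claim a closed form for its solution. The bound in Theorem 2.5(1) concerns equations of the form (2.1). Exact functions carry no moment restriction on $h$, and we do not improve on the estimator of $h$ in [3].

## 3. Examples

### 3.1. Scalar diffusions

Let $d=1$, so that $\pi\propto S^{-1}\exp(\int^x2b/S)$. For $f\in\mathcal E^\infty$ with $\pi_\theta(f)=0$ for all $\theta$, put
$$\varphi(x)=\frac1{3S(x)^2\pi(x)}\int_{-\infty}^xf(s)\pi(s)\,ds.$$
With $z=y-x$, define
$$G_f(x,y)=\frac{f(x)}{S(x)}z^2+3\varphi(x)\Big(\{S(y)-S(x)-S'(x)z\}z+\{b(y)-b(x)\}z^2\Big)-A\varphi(x)\,z^3.\tag{3.1}$$

**Theorem 3.1.** *The function $G_f$ is an HS function with jet $(0,2fS)$. Set*
$$f_i=\tfrac12\{\partial_{\alpha_i}\log S-\pi(\partial_{\alpha_i}\log S)\},\qquad g_i^\alpha=G_{f_i},\qquad g_i^\beta(x,y)=\int_x^y\frac{\partial_{\beta_i}b}{S}(s)\,ds.$$
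*Then $g$ is admissible on $\Theta$, and $J_i=V_i=\tilde\Gamma_i$ for $i=1,2$.*

The sum of the $g^\beta$ telescopes. Up to this boundary term, the equation for $\beta$ is that of [2, 15]. The new equation is the one for $\alpha$:
$$\sum_{j=1}^nG_{f_i}(X_{t_{j-1}},X_{t_j},\theta)=h(\alpha)\sum_{j=1}^nf_i(X_{t_{j-1}},\theta).$$

The cancellation can be checked by hand when $S=1$, $b=-x/2$ and $f=x^2-1$. Then $\varphi=-x/3$ and $G_f=(x^2-1)z^2+\frac13xz^3$. The first term has stationary mean $2(1-e^{-h/2})^2$, which is the discretization bias. The second has mean $-2(1-e^{-h/2})^2$.

### 3.2. Hidden symmetries

If $X$ consists of independent blocks, the generator of each block lies in $\mathcal D_\theta$. If $A$ is invariant under a one-parameter group of rotations, the rotation field lies in $\mathcal V_\theta$. Theorem 2.5 gives the resulting losses. The next result shows that such a loss cannot in general be avoided by leaving the HS class or by using longer stretches of data.

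**Proposition 3.2.** *Let $d=2$, $S=\operatorname{diag}(1,\alpha)$ and $b=-Sx/2$, with $\alpha>0$ and $X$ stationary. Then $\tilde\Gamma_1=1/(4\alpha^2)$ and $\Gamma_1=0$.*

*Let $\alpha_0$ be irrational, and let $f$ be a measurable function of $(X_{t_0},\dots,X_{t_n})$ of at most exponential growth. If $\mathbb E_{\alpha_0,h}f=0$ for all $h>0$, then $\mathbb E_{\alpha,h}f=0$ for all $\alpha,h>0$.*

## 4. Proofs

### 4.1. Preliminaries

For $m>0$ let $e_m=e^{m\langle x\rangle}$. Assumption 2.1(i) gives $Ae_m\le-e_m+C$. Hence $P_te_m\le e_m+C$ and $\sup_t\mathbb Ee_m(X_t)<\infty$. By ellipticity, compact sets are petite for the skeleton chains. So [12, Theorem 6.1] gives
$$|P_tf-\pi(f)|\le Ce^{-ct}e_m\qquad\text{whenever }|f|\le e_m.\tag{4.1}$$
If $\pi(f)=0$, the Markov property now gives $|\mathbb E\{f(X_s)f(X_{s+t})\}|\le Ce^{-ct}$. Therefore, uniformly in $h\le1$ and $|f|\le e_m$,
$$\mathbb E\Big|\sum_{j=1}^n\{f_{j-1}-\pi(f)\}\Big|^2\le\frac{Cn}h.\tag{4.2}$$
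For $f\in\mathcal E^1$ it follows that $n^{-1}\sum f_{j-1}(\theta)\to\pi_{\theta_0}(f(\cdot,\theta))$ in probability as $T_n\to\infty$. The convergence is locally uniform, since these averages have Lipschitz constants of order $O_p(1)$.

Next we bound $\pi$. The function $e^{c|x|^2}$ satisfies the same drift inequality as $e_m$ when $c$ is small, so $\pi(e^{c|x|^2})\le C$. Since $|\partial_xU|\le C\langle x\rangle$, the value $\pi(x)$ is at most $Ce^{C|x|}$ times the mass of the unit ball around $x$. Thus $\pi(x)\le Ce^{-c|x|^2}$. A fixed ball carries half of the mass, so the same gradient bound gives $\pi(0)\ge c$. Finally, $U(x)-U(0)$ has weight 2. Differentiating the normalizing integral shows that $\pi$ is smooth in $(x,\theta)$ and that all its derivatives have Gaussian decay. This justifies the integrations by parts below.

For $\psi\in\mathcal E^8$ we have $P_tA\psi=\partial_tP_t\psi=AP_t\psi$. Integrating against $\phi\pi$ proves (1.3) for compactly supported $\phi$. A cutoff argument extends it to $\phi\in\mathcal E^8$.

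**Lemma 4.1.** *Let $G\in\mathcal E^4$ vanish for $y=x$. Put $\nu=2$ if $\partial_yG$ also vanishes there, and $\nu=1$ otherwise. Let $LG(x,\theta)=((A_{\theta_0})_yG)(x,x,\theta)$, and let $N\subset\Theta$ be a closed ball. For $h\le1$,*
$$\sum_jG(X_{t_{j-1}},X_{t_j},\theta)=M_n(\theta)+h\sum_j(LG)_{j-1}(\theta)+h^2\sum_j\rho_h(X_{t_{j-1}},\theta).\tag{4.3}$$
*Here $M_n$ is the sum of the conditionally centred terms, $\sup_N|M_n|=O_p(\sqrt{nh^\nu})$, and $|\rho_h(x,\theta)|\le Ce^{C|x|}$ on $N$, uniformly in $h$.*

*Proof.* Two applications of Dynkin's formula give
$$\mathbb E_xG(x,X_h,\theta)=hLG+h^2\rho_h,\qquad \rho_h=h^{-2}\int_0^h(h-s)\,\mathbb E_x\{(A_{\theta_0})_y^2G(x,X_s,\theta)\}\,ds.$$
This proves (4.3) and the bound on $\rho_h$. By Taylor's formula, $|G|+|\partial_\theta G|\le C|y-x|^\nu e^{C(|x|+|y|)}$. Hence the summands of $M_n$ and of $\partial_\theta M_n$ are $O(h^{\nu/2})$ in every $L^k$. Burkholder's inequality and the Sobolev embedding on $N$ complete the proof. ∎

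### 4.2. Proof of Theorem 2.2

In this proof $\pi=\pi_{\theta_0}$ and $h\le1$. Let $q=d^{-1}S^{-1}(x,\alpha)[(y-x)^{\otimes2}]$, so that $nh(\alpha)=\sum_jq(X_{t_{j-1}},X_{t_j},\alpha)$. Since $Lq(\cdot,\alpha_0)=1$, Lemma 4.1 gives
$$h(\alpha_0)-h=O_p(hn^{-1/2}+h^2).\tag{4.4}$$

*The value at $\theta_0$.* Apply Lemma 4.1 to $g$, and note that $Lg=r$ at $\theta_0$. Exactness says that $h\pi(r)+h^2\pi(\rho_h)=0$ for every $h\le1$. Dividing by $h$ and letting $h\to0$ gives $\pi(r)=0$. It follows that $\pi(\rho_h)=0$ for every $h\le 1$.

By (4.2), the sums of $r$ and of $\rho_h$ are therefore both $O_p(\sqrt{n/h})$. Write $M_n=(M_n^\alpha,M_n^\beta)$ for the martingale at $\theta_0$. Then
$$\begin{aligned}\mathbb G_n(\theta_0)&=M_n-\{h(\alpha_0)-h\}\sum_jr_{j-1}+h^2\sum_j\rho_h(X_{t_{j-1}})\\&=M_n+h\sqrt n\;O_p(T_n^{-1/2}+h^{1/2}).\end{aligned}\tag{4.5}$$
This estimate replaces the condition $nh^2\to0$. In particular $\mathbb G_n(\theta_0)=O_p(\sqrt{T_n})$.

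*Existence and uniqueness.* Put $\kappa(\alpha)=\pi(Lq(\cdot,\alpha))$ and
$$\mathbb G_0(\theta)=\pi(Lg)-\kappa(\alpha)\pi(r)=\pi(Lg-r)+\{1-\kappa(\alpha)\}\pi(r).$$
The last term is a product of two factors that vanish at $\theta_0$. Also, $Lg-r$ is $(A_{\theta_0}-A_\theta)_yg$ evaluated on the diagonal. Hence
$$\partial_\theta\mathbb G_0(\theta_0)=-J,\qquad J=\begin{pmatrix}J_1&0\\ *&J_2\end{pmatrix}.$$
Apply Lemma 4.1 to $\partial_\theta g$, $q$ and $\partial_\alpha q$, together with the uniform law of large numbers. On a fixed closed ball around $\theta_0$ we obtain, with a nonrandom $C$,
$$\sup|h(\alpha)/h-\kappa(\alpha)|+\sup|T_n^{-1}\partial_\theta\mathbb G_n-\partial_\theta\mathbb G_0|\le Ch+o_p(1).\tag{4.6}$$
Choose $N$ and $\bar h$ small enough. With probability tending to one, the map $\theta\mapsto\theta+T_n^{-1}J^{-1}\mathbb G_n(\theta)$ then has Lipschitz constant at most $1/2$ on $N$. It moves $\theta_0$ by $O_p(T_n^{-1/2})$, so it maps $N$ into itself. Its unique fixed point is $\hat\theta_n$, and $\hat\theta_n-\theta_0=O_p(T_n^{-1/2})$.

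This gives the rates in assertion 1 along subsequences on which $h$ stays away from zero. Along subsequences with $h\to0$ the rates follow from assertion 2, which we now prove.

*Linearization.* Let $h\to0$. The function $r^\alpha=\frac12S[\partial_y^2g^\alpha(x,x,\theta)]$ does not involve the drift of $A_\theta$. Hence $L\partial_\beta g^\alpha=\partial_\beta r^\alpha$ at $(\alpha_0,\beta)$, for every $\beta$. Lemma 4.1 with $\nu=2$ and (4.4) give
$$\sup_{(\alpha_0,\beta)\in N}|\partial_\beta\mathbb G_n^\alpha(\alpha_0,\beta)|=O_p(h\sqrt n+nh^2).$$
After multiplication by $|\hat\beta_n-\beta_0|=O_p(T_n^{-1/2})$, this is $o_p(h\sqrt n)$. By (4.5), it follows that $\mathbb G_n^\alpha(\alpha_0,\hat\beta_n)=M_n^\alpha+o_p(h\sqrt n)$. Expanding $\mathbb G_n^\alpha(\hat\theta_n)=0$ in $\alpha$ and using (4.6), we obtain
$$\{J_1+o_p(1)\}\sqrt n(\hat\alpha_n-\alpha_0)=\frac{M_n^\alpha}{h\sqrt n}+o_p(1).$$
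In the expansion of $\mathbb G_n^\beta$, the error in $\hat\alpha_n$ therefore contributes $O_p(T_nn^{-1/2})=o_p(\sqrt{T_n})$. Hence
$$\{J_2+o_p(1)\}\sqrt{T_n}(\hat\beta_n-\beta_0)=\frac{M_n^\beta}{\sqrt{T_n}}+o_p(1).$$

*The limit law.* Let $\xi_j=h^{-1/2}(S^{-1}a)_{j-1}(w_{t_j}-w_{t_{j-1}})$, which is conditionally $N(0,S_{j-1}^{-1})$. We have $S_{j-1}^{-1}(X_{t_j}-X_{t_{j-1}})=\sqrt h\,\xi_j+O(h)$ in every $L^k$. So the summands of $M_n^\alpha/h$ and of $M_n^\beta/\sqrt h$ are
$$\tfrac12H_{i,j-1}[\xi_j^{\otimes2}-S_{j-1}^{-1}]\qquad\text{and}\qquad u_{i,j-1}^\top\xi_j,$$
up to martingale differences that are $O(\sqrt h)$ in $L^2$.

These two families are conditionally uncorrelated and have bounded fourth moments. Their conditional covariances are $\frac12\operatorname{tr}(S^{-1}H_iS^{-1}H_k)_{j-1}$ and $(u_i^\top S^{-1}u_k)_{j-1}$, whose averages converge to $V_1$ and $V_2$. The martingale central limit theorem therefore applies. Finally, $h(\hat\alpha_n)/h\to\kappa(\alpha_0)=1$ by (4.6). ∎

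### 4.3. The commuting operators

The next lemma rests on the classical prolongation of the Killing equation; see [11, Theorem 8] and the references there. We include a proof because we need the lower-order terms and growth bounds.

**Lemma 4.2.** *Let $D$ be a differential operator of order at most two, with distributional coefficients, that commutes with $A_\theta$. Then $D\in\mathbb R\oplus\mathcal D_\theta$. Its coefficients and all their derivatives grow at most exponentially, and $D=0$ if it vanishes on a nonempty open set.*

*The dimensions of $\mathcal D_\theta$ and $\mathcal V_\theta$ are finite and upper semicontinuous. Near each point of $\Theta^\circ$, the space $\mathcal D_\theta$ has a basis of class $\mathcal E^\infty$ that extends a basis of $\mathcal V_\theta$.*

*Proof.* Write $D=\sigma(x,\partial)$ with $\sigma=\sigma_2+\sigma_1+\sigma_0$, where $\sigma_k(x,\xi)$ is homogeneous of degree $k$ in $\xi$. Applying $AD=DA$ to $e^{\xi\cdot x}$ gives
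$$(S\xi)\cdot\partial_x\sigma+A\sigma=\sum_{|\gamma|\ge1}\frac1{\gamma!}\,\partial_\xi^\gamma\sigma\;\partial_x^\gamma\big(\tfrac12S[\xi^{\otimes2}]+b\cdot\xi\big).\tag{4.7}$$
Put $\tilde\sigma_k(x,\zeta)=\sigma_k(x,S^{-1}\zeta)$ and $Y=\zeta\cdot\partial_x$. The part of (4.7) of degree $k+1$ takes the form
$$Y\tilde\sigma_k=E_k\tilde\sigma_k+\sum_{l>k}R_{kl}\tilde\sigma_l,\qquad k=0,1,2.\tag{4.8}$$
Here $E_k$ is a matrix function acting on the coefficients of $\tilde\sigma_k$. It involves only $S$ and so has weight 0. The $R_{kl}$ are differential operators with coefficients of finite weight.

Give the polynomials in $(x,\zeta)$ the Fischer inner product, in which differentiation in a variable is adjoint to multiplication by that variable. Then $Y^*=x\cdot\partial_\zeta$ and $Y^*Y-YY^*=x\cdot\partial_x-\zeta\cdot\partial_\zeta$. On polynomials homogeneous of degree $k+1$ in $x$ and $k$ in $\zeta$, this commutator is the identity. So $Y$ is injective there. Consequently the $x$-derivatives of $\tilde\sigma_k$ of order $k+1$ are fixed linear combinations of the $x$-derivatives of $Y\tilde\sigma_k$ of order $k$.

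Let $W_k$ collect the $x$-derivatives of $\tilde\sigma_k$ of order at most $k$, and put $W=(W_2,W_1,W_0)$. Using (4.8) for $k=2,1,0$ in turn, we obtain a closed system
$$\partial_{x_i}W=\Omega_i(x,\theta)W,\qquad i=1,\dots,d.\tag{4.9}$$
The matrices $\Omega_i$ have finite weight and are block triangular, with diagonal blocks of weight 0. A distributional solution of (4.9) gains one Sobolev derivative at each step, so it is smooth. It is determined by its value at any one point.

Along a segment $\{tx:0\le t\le1\}$, the system (4.9) is a linear ordinary differential equation. Gronwall's inequality, applied block by block, bounds its propagator by $Ce^{C|x|}$. By variation of constants, the radial solution with any initial value $W(0)=\omega$ is therefore of class $\mathcal E^\infty$. This proves the growth assertion. Moreover $A\sigma_0=AD1=DA1=0$. Hence $P_t\sigma_0=\sigma_0$, and $\sigma_0$ is constant by (4.1).

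Let $D(\omega,\theta)$ be the operator whose coefficients are read off from the radial solution. The map $D\mapsto W(0)$ identifies $\mathcal D_\theta$ with the set of $\omega$ such that $D(\omega,\theta)$ commutes with $A_\theta$, has no term of order zero, and has $\omega$ as its own vector $W(0)$. These are linear equations in $\omega$ whose coefficients are smooth in $\theta$. For $\mathcal V_\theta$ we add the equations $\sigma_2=0$. The rank of such a family of equations is lower semicontinuous. Where the rank is locally constant, finitely many independent equations define the solution space locally, and Cramer's rule gives smooth bases. ∎

### 4.4. Proof of Theorem 2.4

For $D=\sigma(x,\partial)$ put $\ell_D(g)=\int(D_yg)(x,x)\,\pi(dx)$. This depends only on the quadratic Taylor polynomial of $g$ on the diagonal. If $g$ has jet $(u,H)$ and $D=(v,K)$, then $\ell_D(g)=(H,K)_1+(u,v)_2$. Integration by parts gives
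$$\ell_D\big(\phi(x)A\psi(y)-A^*\phi(x)\psi(y)\big)=\pi\{\phi\,(DA-AD)\psi\}.\tag{4.10}$$
Together with the growth bounds of Lemma 4.2, this proves (2.2).

For the converse we first work near a fixed point of $\Theta^\circ$.

*Step 1: the spaces.* For integers $s\ge0$, let $Q^s$ be the Shubin–Sobolev space [14] with norm
$$\Big(\sum_{|\gamma|\le s}\big\|\langle x\rangle^{s-|\gamma|}\partial^\gamma f\big\|_{L^2(dx)}^2\Big)^{1/2}.$$
Test functions are dense in $Q^s$, and the embedding $Q^{s+1}\subset Q^s$ is compact. An operator $\sum_{|\gamma|\le k}f_\gamma\partial^\gamma$ has *total order $k$* if each $f_\gamma$ has weight $k-|\gamma|$. Such an operator is bounded from $Q^{s+k}$ to $Q^s$, and is smooth in $\theta$ in operator norm.

Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ in $z\in\mathbb R^d$. Fix $s>8+d/2$ and put
$$\mathcal X=\prod_{l=0}^3e_mQ^{s+4-l}(\mathbb R^d;\mathcal P_l),\qquad \mathcal Y=\prod_{k=0}^2e_mQ^{s+2-k}(\mathbb R^d;\mathcal P_k).$$
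We take $m$ so large that the prescribed Taylor polynomial
$$\eta_\theta=\big(0,\ u^\top S^{-1}z,\ \tfrac12H[(S^{-1}z)^{\otimes2}]\big)$$
is locally a $C^8$ function of $\theta$ with values in $\mathcal Y$. We identify $(F_l)\in\mathcal X$ with $F(x,y)=\sum_lF_l(x,y-x)$. Let $\mathcal T_\theta F$ be the quadratic Taylor polynomial of $(A_y-A_x^*)F$ in $z=y-x$. We must solve $\mathcal T_\theta F=\eta_\theta$.

*Step 2: the range has finite codimension.* In the variables $(x,z)$,
$$A_y-A_x^*=\tfrac12\{S(x+z)-S(x)\}[\partial_z^2]+\{b(x+z)+b^*(x)\}\cdot\partial_z+\sum_{i,j}S_{ij}(x)\partial_{x_i}\partial_{z_j}-A^*,$$
where the last operator acts on $x$ with $z$ fixed. No term lowers the degree in $z$ by more than one. Hence
$$(\mathcal T_\theta F)_k=\delta_kF_{k+1}+\sum_{l\le k}R'_{kl}F_l,\qquad k=0,1,2,\tag{4.11}$$
where the $R'_{kl}$ have total order 2 and
$$\delta_k=\sum_{i,j}S_{ij}(\partial_{x_i}-\partial_iU)\partial_{z_j}+(\operatorname{div}S)\cdot\partial_z+\tfrac12(z\cdot\partial_xS)[\partial_z^2].$$
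In particular, $\mathcal T_\theta:\mathcal X\to\mathcal Y$ is bounded and smooth in $\theta$.

Conjugate $\delta_k$ by the factor $e_m$ and by the substitution $\zeta=S(x)^{-1}z$. It becomes
$$\sum_i(\partial_{x_i}-\partial_iU)\partial_{\zeta_i}+E:\ Q^{s+3-k}\to Q^{s+2-k},$$
where $E$ is multiplication by a matrix function of weight 0. By Lemma A.1, the range of the first operator has finite codimension. The operator $E$ is compact between these spaces. So the range of $\delta_k$ also has finite codimension [7, Theorem IV.5.26].

Now take $F_0=0$ in (4.11) and choose $F_1,F_2,F_3$ in turn. This solves the three equations modulo a fixed finite-dimensional subspace of $\mathcal Y$. Thus the range of $\mathcal T_\theta$ has finite codimension, and is therefore closed.

*Step 3: the annihilator of the range.* Let $\ell\in\mathcal Y^*$ vanish on the range. Since $\pi$ is smooth and positive, the restriction of $\ell$ to test functions equals $\ell_D$ for an operator $D$ of order at most two with distributional coefficients.

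Apply (4.10) with a test function $\phi$ and a polynomial $\psi$ of degree at most three. It shows that $(DA-AD)\psi=0$. The commutator has order at most three, so it vanishes identically. By Lemma 4.2, $D\in\mathbb R\oplus\mathcal D_\theta$. The Gaussian decay of $\pi$ makes $\ell_D$ continuous on $\mathcal Y$, so $\ell=\ell_D$ by density.

Conversely, every such $\ell_D$ annihilates the range, by (4.10) and density in $\mathcal X$. Therefore
$$\operatorname{Ran}\mathcal T_\theta=\{\eta\in\mathcal Y:\ell_D(\eta)=0\text{ for all }D\in\mathbb R\oplus\mathcal D_\theta\}.$$
This set contains $\eta_\theta$, by (2.2) and because $\eta_\theta$ has no constant term.

*Step 4: dependence on $\theta$.* By Lemma 4.2, the annihilator has a basis $\ell_{1,\theta},\dots,\ell_{k,\theta}$ that is smooth in $\theta$. Choose $\eta^1,\dots,\eta^k\in\mathcal Y$ dual to this basis at the fixed point. At that point the operator
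$$\bar{\mathcal T}_\theta(F,\lambda)=\mathcal T_\theta F+\sum_i\lambda_i\eta^i,\qquad (F,\lambda)\in\mathcal X\times\mathbb R^k,$$
is a surjection between Hilbert spaces, so it has a bounded right inverse $R$. For nearby $\theta$ put
$$(F_\theta,\lambda_\theta)=R(\bar{\mathcal T}_\theta R)^{-1}\eta_\theta.$$
This is $C^8$ in $\theta$, and $\bar{\mathcal T}_\theta(F_\theta,\lambda_\theta)=\eta_\theta$. Apply the functionals $\ell_{i,\theta}$ to this equation. The matrix $(\ell_{i,\theta}(\eta^j))$ is close to the identity, so $\lambda_\theta=0$. Hence $\mathcal T_\theta F_\theta=\eta_\theta$.

By the Sobolev embedding, $F_\theta(x,y)=\sum_{|\gamma|\le3}\phi_\gamma(x,\theta)y^\gamma$ with $\phi_\gamma\in\mathcal E^8$. The equation is linear, so a locally finite partition of unity on $\Theta^\circ$ joins the local solutions. ∎

### 4.5. Proof of Theorem 2.5

(1) Apply (2.2) to the jet $(0,H_i)$, and to the jet $(u_i,H'_i)$ with $K=0$. This gives $H_i\perp\mathcal K_{\theta_0}$ and $u_i\perp\mathcal V_{\theta_0}$. Thus $(J_1)_{ik}=(H_i,H_k^\circ)_1$ and $(J_2)_{ik}=(u_i,u_k^\circ)_2$. Since $J_1$ and $J_2$ are invertible, the families $(H_k^\circ)$ and $(u_k^\circ)$ are linearly independent, so $\Gamma_i>0$. Projecting $H_i$ and $u_i$ onto the spans of these families gives $V_i\ge J_i\Gamma_i^{-1}J_i^\top$. This is the asserted bound.

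(2) The pair $(0,H_i^\circ)$ satisfies (2.2). The functional $(v,K)\mapsto(u_i^\circ,v)_2$ on $\mathcal D_\theta$ vanishes when $K=0$. It therefore equals $-(H_i',K)_1$ for a unique $H_i'\in\mathcal K_\theta$, and $(u_i^\circ,H_i')$ also satisfies (2.2).

These fields are obtained from the bases of Lemma 4.2 by inverting smooth Gram matrices. So they are of class $\mathcal E^\infty$ on $\Theta^\circ$. Theorem 2.4 provides HS functions $g_i^\alpha$ and $g_i^\beta$ with these jets. The resulting $g$ is admissible, and $J_i=V_i=\Gamma_i$.

(3) Since $S\in\mathcal K_\theta$, the difference $\tilde\Gamma_1-\Gamma_1$ is the Gram matrix of the projections of the $\tilde H_i$ onto $\mathcal K_\theta$. Likewise, $\tilde\Gamma_2-\Gamma_2$ is the Gram matrix of the projections of the $\partial_{\beta_i}b$ onto $\mathcal V_\theta$.

The final assertion follows from (2), (3) and Theorem 2.2, applied with $\Theta^\circ$ as the parameter set. ∎

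### 4.6. Proof of Theorem 3.1

We first check that $\varphi\in\mathcal E^\infty$. Since $\pi(f)=0$,
$$3S(x)^2\varphi(x)=-\int_x^\infty f(s)\,e^{-\{U(s)-U(x)\}}\,ds.$$
Suppose $|f(s)|\le Ce^{m|s|}$. Because $U'=(S'-2b)/S\to\infty$ as $x\to\infty$, the exponential factor is at most $e^{-(m+1)(s-x)}$ for large $x$. Hence $|\varphi(x)|\le Ce^{mx}$ there. The left tail is treated in the same way. Differentiation in $\theta$ only introduces derivatives of $f$ and polynomially bounded factors, so the same argument applies to the $\theta$-derivatives. The $x$-derivatives are controlled by the equation
$$3(S\varphi'+S'\varphi+2b\varphi)=f/S,\tag{4.12}$$
which follows from $(3S^2\pi\varphi)'=f\pi$ and $(S\pi)'=2b\pi$.

We have $A^*=A$, and direct differentiation gives
$$(A_y-A_x)\{\varphi(x)z^3\}=3\varphi(x)\{S(y)-S(x)\}z+3\big[\varphi(x)\{b(y)+b(x)\}+S(x)\varphi'(x)\big]z^2-A\varphi(x)z^3.$$
By (4.12), the right-hand side equals (3.1). So $G_f$ is an HS function, and (3.1) shows that its jet is $(0,2fS)$. For $f=f_i$ this jet is $(0,\tilde H_i)$.

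The function $g_i^\beta$ has the form $\Psi(y)-\Psi(x)$, so it is exact by invariance of $\pi$. Its jet has $u_i=\partial_{\beta_i}b$. The values of $J_i$ and $V_i$ follow. ∎

### 4.7. Proof of Proposition 3.2

We have $(\partial_\alpha S,\partial_\alpha S)_1=1/(2\alpha^2)$ and $(\partial_\alpha S,S)_1=1/(2\alpha)$. Hence $\tilde\Gamma_1=1/(4\alpha^2)$. The generator of the second coordinate commutes with $A$, so $\partial_\alpha S\in\mathcal K_\theta$ and $\Gamma_1=0$.

The sample is centred Gaussian with two independent blocks. Their covariance matrices are $(\rho_i^{|j-k|})_{j,k}$, where $\rho_1=e^{-h/2}$ and $\rho_2=\rho_1^\alpha$. These matrices are positive definite for all $(\rho_1,\rho_2)\in(-1,1)^2$, and the expectation $\mu(\rho_1,\rho_2)$ of $f$ is real analytic on that square.

Let $\mu_{kl}$ be the Taylor coefficients of $\mu$ at the origin. By hypothesis, $\sum_{k,l}\mu_{kl}\rho^{k+\alpha_0l}=0$ for small $\rho>0$. The exponents are distinct, and only finitely many lie below any given bound. If some coefficient were nonzero, the nonzero term with the smallest exponent would dominate as $\rho\downarrow0$, which is impossible. So all the coefficients vanish, and $\mu\equiv0$. ∎

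## Appendix A. The weighted divergence of symmetric tensors

The following lemma uses only Assumption 2.1(ii). Its proof combines the classical Weitzenböck identity for symmetric tensors with the usual estimate for a Witten Laplacian.

**Lemma A.1.** *For all integers $s,k\ge0$, the range of*
$$\delta=\sum_i(\partial_{x_i}-\partial_iU)\partial_{\zeta_i}:\ Q^{s+1}(\mathbb R^d;\mathcal P_{k+1})\to Q^s(\mathbb R^d;\mathcal P_k)$$
*has finite codimension.*

*Proof.* Use Lebesgue measure in $x$ and the Fischer inner product in $\zeta$. Put $Z_i=\partial_{x_i}+\partial_iU$ and $B=\sum_i\zeta_iZ_i$, so that $\delta=-B^*$. The relations $[\partial_{\zeta_i},\zeta_j]=\mathbf 1_{\{i=j\}}$ and $[Z_j,Z_i^*]=2\partial_i\partial_jU$ give
$$B^*B=BB^*-\Delta+|\partial_xU|^2-\Delta U-2\sum_{i,j}(\partial_i\partial_jU)\,\zeta_j\partial_{\zeta_i}.$$
On $\mathcal P_k$ the last two terms are $O(\langle x\rangle)$, whereas $|\partial_xU|^2\ge c|x|^2-C$. So for large $\lambda$, the operator $\Lambda=B^*B+\lambda$ is coercive on $Q^1$. By the Lax–Milgram theorem, it is an isomorphism from $Q^1$ onto the dual space $Q^{-1}$.

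We show by induction that $\Lambda:Q^{s+1}\to Q^{s-1}$ is an isomorphism for every $s\ge0$. Assume this for some $s$, and let $f\in Q^{s+1}$ satisfy $\Lambda f\in Q^s$. For $0<\epsilon\le1$, let $Y_\epsilon$ be either the difference quotient of step $\epsilon$ in the direction $x_i$, or multiplication by $x_i/\langle\epsilon x\rangle$. Each $Y_\epsilon$ preserves $Q^{s+1}$. Since $\Lambda$ has total order 2, the operators
$$Y_\epsilon:Q^s\to Q^{s-1},\qquad [\Lambda,Y_\epsilon]:Q^{s+1}\to Q^{s-1}$$
are bounded uniformly in $\epsilon$. From $\Lambda Y_\epsilon f=Y_\epsilon\Lambda f+[\Lambda,Y_\epsilon]f$, we see that $Y_\epsilon f$ is bounded in $Q^{s+1}$. Letting $\epsilon\to0$ gives $\partial_{x_i}f\in Q^{s+1}$ and $x_if\in Q^{s+1}$. Thus $f\in Q^{s+2}$, which completes the induction.

It follows that $B^*B=\Lambda-\lambda:Q^{s+2}\to Q^s$ is a compact perturbation of an isomorphism. Its range therefore has finite codimension, and it is contained in $\delta(Q^{s+1})$. ∎
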